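# Less Uplink, Larger Steps: A Sharp Learning-Rate Threshold for CocktailSGD

Claude

*Autonomous unpublished manuscript*

## Abstract

CocktailSGD compresses traffic in both directions by two orders of magnitude and still follows the loss curve of uncompressed training. Its convergence guarantee, however, needs a learning rate that vanishes as compression grows. *Can it keep the uncompressed learning rate?* We show that the answer depends on the ratio between the fraction $p$ that workers send and the fraction $q$ that the server sends. For $N$ workers with independent random sparsification on a common quadratic, there is a sharp transition at high compression, located at

$$p/q=1-\tfrac1{2N}.$$

Below it, every learning rate up to $1/L$ works, and the rate is that of uncompressed minibatch SGD. Above it, the admissible learning rate collapses to $\Theta(q/L)$. Adding uplink bandwidth can therefore make a convergent run diverge. We extend the positive result to all smooth convex objectives, under conditions that do not tighten as compression grows. A two-line modification extends it to arbitrary contractive compressors in both directions.

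## 1. Introduction

CocktailSGD (Wang et al., 2023) fine-tunes language models over slow networks by composing random sampling, top-K selection and quantization. In its experiments, 117× compression costs almost nothing per iteration. Its theory is far more cautious. At the 2% density used there, the convergence theorem requires a learning rate below about $3\cdot10^{-6}/L$, where $L$ is the smoothness constant. Uncompressed SGD allows $1/L$.

Sharper analyses of error feedback narrow this gap but do not close it. When a fraction $q$ of the coordinates is sent, they allow learning rates of order $q/L$ (Stich & Karimireddy, 2020; Gruntkowska et al., 2023). The reason is that an unsent update acts as a delay of $1/q$ steps.

CocktailSGD has a feature that this reasoning overlooks. An update passes through three places:

1. **The local model**, where the worker's next gradient already sees it.
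2. **The server's buffer**, where no gradient sees it.
3. **The global copy**, where every gradient sees it.

A slow uplink keeps updates in the first place, while a slow downlink keeps them in the second. *Could the learning rate then depend on the balance between the two links, and not on their speed?*

**(Contribution 1)** For quadratics we answer this sharply (Theorem 3.4). The threshold $1-1/(2N)$ holds uniformly over dimensions and Hessians. The symmetric design $p=q$ lies on the wrong side of it for every $N$.

**(Contribution 2)** We prove that the unmodified algorithm can keep the learning rate $1/(2L)$ on every smooth convex objective, with the full cocktail compressor on the downlink (Theorem 3.5). The optimization term of the rate contains no compression parameter.

**(Contribution 3)** After deleting one term from the local update and rescaling the uplink, we allow arbitrary contractive compressors on both links, a shared seed and heterogeneous data (Theorem 3.6). To our knowledge, this is the first guarantee for two-way biased compression whose learning rate is independent of the compressors.

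## 2. The CocktailSGD Framework

**Problem Formulation.** There are $N$ workers minimizing $f=\operatorname{av}_i f_i$ on $\mathbb R^d$. Both $\operatorname{av}_i$ and a bar denote averages over workers. Worker $i$ holds a local model $x_t^i$. All workers hold a global copy $b_t$, and the server holds a buffer $e_t$.

### 2.1. The Algorithm

We allow different compressors on the two links.

**Algorithm 1** (CocktailSGD). Start from $x_0^i=b_0=x_0$ and $e_0=0$. With $g_t^i$ a stochastic gradient of $f_i$ at $x_t^i$, repeat

$$
\begin{aligned}
\delta_t^i&=x_t^i-b_t, & c_t^i&=\mathcal C_{\rm up}[\delta_t^i],\\
\Delta_t&=e_t+\bar c_t, & D_t&=\mathcal C_{\rm down}[\Delta_t],\\
e_{t+1}&=\Delta_t-D_t, & b_{t+1}&=b_t+D_t,\\
x_{t+1}^i&=x_t^i-\gamma g_t^i-c_t^i+D_t .
\end{aligned}
$$

Each iteration uses fresh randomness, and $\mathbb E_t$ conditions on its start. Unless stated otherwise, the server's randomness is independent of the workers'.

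### 2.2. Why the Ratio Matters

A heuristic predicts the threshold. Take a steep coordinate with minimizer $0$, and let the links use random sparsification with small probabilities $p$ and $q$. Gradient steps pin the local models near $0$, so $\delta^i\approx-b$. After a worker sends this difference, its gradient steps recreate it. The worker may then send the same correction again before the server has answered.

If $nN$ messages arrive between two broadcasts, then $b$ becomes $(1-n)b$. With $\rho=p/q$, we have $\mathbb En=\rho$ and $\mathbb En^2\approx2\rho^2+\rho/N$. Thus $\mathbb E(1-n)^2<1$ exactly when $\rho<1-1/(2N)$.

A proof must also show that nothing is worse than one steep coordinate. This is not automatic, because a dense Hessian moves compression noise between steep and flat directions.

### 2.3. Describing the Compressor

Contractivity says how much a compressor must send. We also need a limit on how much it can send.

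**Definition 2.1.** Let $\pi(v)=\mathbb E\langle\mathcal C[v],v\rangle$. The compressor $\mathcal C$ has *rate* $q>0$ and *skew* $\chi$ if, for all $v$,

$$\pi(v)\ge q\|v\|^2,\qquad \mathbb E\|\mathcal C[v]\|^2\le\pi(v),\qquad \|\mathbb E\mathcal C[v]\|^2\le\chi q\,\pi(v).$$

It is *even* of rate $q$ if $\mathbb E\mathcal C[v]=qv$ and $\mathbb E\|\mathcal C[v]\|^2\le q\|v\|^2$.

Rates are at most 1, and even compressors have skew 1. Random sparsification, which keeps each coordinate independently with probability $q$, is even. So is any unbiased compressor with relative variance $\nu$, once divided by $1+\nu$. Lemma 3.7 treats the full cocktail.

### 2.4. An Elastic Variant

Suppose the workers and the server all share one fresh random coordinate mask $M_t$, with $\mathbb EM_t=sI$. Each then applies a second stage $\mathcal S$, such as top-K followed by quantization. Given the mask, $\mathcal S$ maps its range into itself and satisfies

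$$\mathbb E\|\mathcal S[v]-v\|^2\le(1-\kappa)\|v\|^2,\qquad 0<\kappa\le1. \tag{1}$$

Taking $s=1$ gives an arbitrary contractive compressor.

**Algorithm 2.** Run Algorithm 1 with $D_t=\mathcal S[M_t\Delta_t]$ and two changes:

$$c_t^i=\tfrac\kappa6\,\mathcal S[M_t\delta_t^i],\qquad x_{t+1}^i=x_t^i-\gamma g_t^i-c_t^i .$$

The broadcast now updates only the global copy. Memory use and message formats are unchanged.

## 3. Theoretical Analysis

We use the assumptions of Wang et al. (2023) on the objective and add convexity.

**Assumption 3.1.** (Smoothness and Convexity) Each $f_i$ is convex and $L$-smooth, and $f$ has a minimizer $x^*$.

**Assumption 3.2.** (Data Sampling) Given the past, the stochastic gradients are unbiased, have variance at most $\sigma^2$, and are independent of each other and of the compressors.

**Assumption 3.3.** (Data Heterogeneity) For all $x$, $\operatorname{av}_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\varsigma^2$.

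These hold throughout. Put $B=\|x_0-x^*\|$ and

$$\mathrm{Err}_T=\frac1T\sum_{t<T}\mathbb E\,[f(\bar x_t)-f(x^*)].$$

This bounds the error of the time-averaged local models, which one final all-reduce can compute.

**Theorem 3.4.** *Let every $f_i$ equal the same quadratic. In Algorithm 1, let the uplinks be independent and even of rate $p$, and let the downlink be even of rate $q$. Put $\rho=p/q$ and $\eta=1-\frac1{2N}-\rho$.*

*(a) There are absolute constants $c,C>0$ such that, if $\eta>0$ and $q\le c\eta$, then every $\gamma\le1/L$ gives*

$$\mathrm{Err}_T\le\frac C\eta\left(\frac{B^2}{\gamma T}+\frac{\gamma\sigma^2}N\right).$$

*(b) If $\eta<0$, there are $c_1,C_1>0$, depending only on $\rho$ and $N$, such that the following hold for $q\le c_1$.*

- *For $\gamma\le c_1q/L$, the bound in (a) holds with $C_1$ in place of $C/\eta$.*
- *For $C_1q/L\le\gamma\le1/L$, take random sparsification, $f(x)=\frac L2\|x\|^2$, $\sigma=0$, and $x_0$ a coordinate vector. Then $\limsup_t(\mathbb E\|\bar x_t\|^2)^{1/t}>1$, and the same holds for $b_t$.*

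**Remark I: More Bandwidth Can Hurt.** Fix $\gamma=1/L$ and a small $q$. The algorithm converges for $p=q/4$ and diverges exponentially in mean square for $p=2q$. The growth also appears in typical runs. Coordinates evolve independently in (b), so from the all-ones vector $\|\bar x_t\|^2/d$ tends to the one-coordinate expectation as $d\to\infty$, for each $t$.

**Remark II: Linear Speedup.** Tuning $\gamma$ in (a) gives $O(LB^2/T+\sigma B/\sqrt{NT})$ for fixed $\eta$. Compression appears in no term. On a common quadratic, Local SGD has this property too (Woodworth et al., 2020). The theorem identifies when continual lossy communication preserves it.

The stable phase extends beyond quadratics.

**Theorem 3.5.** *For every $\chi\ge1$ there are $\varepsilon,C>0$ with the following property. Let $f_i=f$ for all $i$. In Algorithm 1, let the uplinks be even of rate $p$, and let the downlink have rate $q$ and skew $\chi$. Suppose*

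$$p\le\varepsilon q,\qquad \mathbb E_t\|\bar c_t-p\bar\delta_t\|^2\le\varepsilon p\operatorname{av}_i\|\delta_t^i\|^2. \tag{2}$$

*Then every $\gamma\le1/(2L)$ gives*

$$\mathrm{Err}_T\le C\left(\frac{B^2}{\gamma T}+\frac{\gamma\sigma^2}N+\gamma\sigma^2\min\Big\{1,\frac{\gamma L}p\Big\}\right).$$

The second condition in (2) holds for independent uplinks once $N\ge1/\varepsilon$. Alternatively, take even uplinks of rate at most $q$ and multiply their messages by $\varepsilon$. Both conditions then hold for every $N$, even if the workers share seeds.

**Theorem 3.6.** *Put $h=s\kappa^2/6$. There is an absolute constant $C$ such that Algorithm 2, with any $\gamma\le1/(4L)$, satisfies*

$$\mathrm{Err}_T\le C\left(\frac{B^2}{\gamma T}+\frac{\gamma\sigma^2}N+\gamma\Big(\sigma^2+\frac{\varsigma^2}h\Big)\min\Big\{1,\frac{\gamma L}h\Big\}\right).$$

**Remark III: Comparison to Previous Bounds.** Tuning $\gamma$ in Theorem 3.5 gives

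$$O\left(\frac{LB^2}T+\frac{\sigma B}{\sqrt{NT}}+\min\left\{\frac{\sigma B}{\sqrt T},\Big(\frac{L\sigma^2B^4}{pT^2}\Big)^{1/3}\right\}\right).$$

For $\varsigma=0$, Theorem 3.6 gives the same with $h$ in place of $p$. The convex error-feedback bounds cited above have $LB^2/(qT)$ as their first term. Our rate equals the tight rate of Local SGD with exact, instantaneous averaging every $1/p$ steps (Woodworth et al., 2020; Glasgow et al., 2022), although our workers never stop for a dense exchange during training.

**Remark IV: A Second Role for Random Sampling.** CocktailSGD samples before top-K to save index bits. Sampling also limits the skew.

**Lemma 3.7.** *Sample each coordinate with probability $s$, and keep the $\lceil\alpha n\rceil$ largest in magnitude of the $n$ sampled entries. Apply an unbiased quantizer with relative variance $\nu$, and divide by $1+\nu$. This compressor has rate $s\alpha/(1+\nu)$ and skew $1/\alpha$.*

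Thus the downlink can be compressed arbitrarily by lowering $s$, with no change in the constants of Theorem 3.5.

## 4. The Published Configuration

We ran no training experiments, but one case can be computed exactly. Wang et al. use 10% sampling, then top-20% selection and 4-bit quantization. Let the workers share a mask, and let the server draw its own. Take $f(x)=\frac L2\|x\|^2$, $\gamma=1/L$, $\sigma=0$, and $x_0$ a coordinate vector.

All vectors then have at most one nonzero entry, on which top-K and QSGD quantization (Alistarh et al., 2017) are exact. The workers coincide, so effectively $N=1$. By Appendix A.1, mean-square stability is decided by the spectral radius of a $2\times2$ matrix. Solving (10) and (11) gives:

| Uplink sampling | Downlink sampling | Matrix | Spectral radius | Outcome |
|---|---|---|---|---|
| 10% | 10% | $\begin{pmatrix}.459&.435\\.435&.924\end{pmatrix}$ | 1.18 | diverges |
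| 4% | 10% | $\begin{pmatrix}.482&.183\\.489&.654\end{pmatrix}$ | 0.88 | converges |

If the server reuses the workers' mask, its buffer stays empty in this example and the run converges. We do not know whether the unmodified algorithm with one mask and top-K on both links always tolerates $\gamma=\Theta(1/L)$. Theorem 3.6 covers that configuration after the two changes in Algorithm 2.

## 5. Related Work

**Error feedback** was extended to both directions by Tang et al. (2019). Absorbing the error into local models appears in CSER (Xie et al., 2020) and in CocktailSGD. Stich & Karimireddy (2020) and Gruntkowska et al. (2023) obtain learning rates proportional to the contraction factor. Huang et al. (2022) and Tyurin (2025) prove nonconvex lower bounds, which do not conflict with our convex results.

**Large steps under compression.** The closest result is BiCoLoR (Condat et al., 2026), which allows $\gamma<2/L$ with two-way compression. It uses dual variables, unbiased compressors and exact gradients, and unlike our methods it converges exactly on heterogeneous data at a constant step. Begunov & Tyurin (2026) reach steps of order $1/L$ on quadratics when $N$ is polynomially large in the compression ratio. Theorems 3.4 and 3.6 hold for every $N$, allow gradient noise and need no dual variables. The latter also allows biased compressors. Algorithm 2 is a compressed form of elastic averaging (Zhang et al., 2015).

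**Tools from control.** The proof of Theorem 3.4 follows the mean-square small-gain method (Elia, 2005). Wang & Elia (2012) found mean-square instability in consensus over unreliable links with delay. The moving-average inequality in Appendix A.2 is of the type introduced by Zames & Falb (1968) and used in optimization by Lessard et al. (2016).

## 6. Conclusion

CocktailSGD can keep the uncompressed learning rate under arbitrarily heavy compression, provided its downlink outpaces its uplink. For even compressors on quadratics, the critical ratio is $1-1/(2N)$. The exact threshold for general convex objectives and top-K uplinks in the unmodified algorithm remain open. Our guarantees do not cover nonconvex objectives or Adam.

## References

Alistarh, D., Grubic, D., Li, J., Tomioka, R., and Vojnovic, M. QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*, 2017.

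Begunov, G. and Tyurin, A. Scalable distributed stochastic optimization via bidirectional compression: Beyond pessimistic limits. arXiv:2605.07795, 2026.

Condat, L., Maranjyan, A., and Richtárik, P. BiCoLoR: Communication-efficient optimization with bidirectional compression and local training. arXiv:2601.12400, 2026.

Elia, N. Remote stabilization over fading channels. *Systems & Control Letters*, 2005.

Glasgow, M., Yuan, H., and Ma, T. Sharp bounds for federated averaging (local SGD) and continuous perspective. *AISTATS*, 2022.

Gruntkowska, K., Tyurin, A., and Richtárik, P. EF21-P and friends. *ICML*, 2023.

Huang, X., Chen, Y., Yin, W., and Yuan, K. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*, 2022.

Lessard, L., Recht, B., and Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optimization*, 2016.

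Stich, S. U. and Karimireddy, S. P. The error-feedback framework. *JMLR*, 2020.

Tang, H., Yu, C., Lian, X., Zhang, T., and Liu, J. DoubleSqueeze. *ICML*, 2019.

Tyurin, A. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836, 2025.

Wang, J. and Elia, N. Distributed averaging under constraints on information exchange: Emergence of Lévy flights. *IEEE Trans. Automatic Control*, 2012.

Wang, J., Lu, Y., Yuan, B., Chen, B., Liang, P., De Sa, C., Ré, C., and Zhang, C. CocktailSGD: Fine-tuning foundation models over 500Mbps networks. *ICML*, 2023.

Woodworth, B., et al. Is local SGD better than minibatch SGD? *ICML*, 2020.

Xie, C., Zheng, S., Koyejo, S., Gupta, I., Li, M., and Lin, H. CSER: Communication-efficient SGD with error reset. *NeurIPS*, 2020.

Zames, G. and Falb, P. L. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

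Zhang, S., Choromanska, A., and LeCun, Y. Deep learning with elastic averaging SGD. *NeurIPS*, 2015.

## A. Theoretical Analysis

Translate so that $x^*=0$ and $f(0)=0$. We omit the index $t$ where possible, write a superscript $+$ for time $t+1$, and put $\Sigma Z=\sum_{t<T}\mathbb EZ_t$. All such sums are finite by induction. Define

$$u^i=x^i-\bar x,\qquad U=\operatorname{av}_i\|u^i\|^2,\qquad W=\operatorname{av}_i\|\delta^i\|^2=U+\|\bar\delta\|^2,$$

$$\bar\nabla=\operatorname{av}_i\nabla f_i(x^i),\qquad w=b+e .$$

In both algorithms, $w^+=w+\bar c$.

### A.1. Proof of Theorem 3.4

**Reduction to scalar systems.** Put $m^i=c^i-p\delta^i$ and

$$m_0=-\gamma(\bar g-\bar\nabla),\qquad m_1=\bar m,\qquad m_2=D-q\Delta .$$

Taken in this order, these three are martingale differences, so they are uncorrelated within and across iterations. Project on an eigenvector of $\gamma\nabla^2f$ with eigenvalue $\lambda\in[0,1]$. Writing $\delta$ for the component of $\bar\delta$, and $k=p+\lambda$, we get

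$$
\begin{aligned}
\delta^+&=(1-k)\delta-\lambda b+m_0-m_1, & \Delta&=e+p\delta+m_1,\\
b^+&=b+q\Delta+m_2, & e^+&=(1-q)\Delta-m_2 .
\end{aligned}\tag{3}
$$

By orthogonality, an input contributes to $\Sigma\delta^2$ at most its total variance times the squared $\ell_2$ norm of its impulse response. The same holds for $\Delta$ and for $\bar x=\delta+b$. The initial state $(\delta,b,e)=(0,x_0,0)$ is produced by the impulses $m_0=m_1=x_0$ and $m_2=(1-q)x_0$ at time $-1$. Its contribution is therefore bounded by the same norms.

For input $m_j$, let $\xi_j$ be $p$ times the squared norm of the response of $\delta$, and let $\zeta_j$ be $q$ times that of $\Delta$. Put $\tau=p/k$. Squared response norms are stationary variances under unit white noise, so Lemma A.1 applies. There $1-\tau\le J\le1+1/\rho$, which gives $\xi_0,\zeta_0=O(1)$ and

$$
\begin{aligned}
\xi_1&\le\tfrac12+O(q), & \xi_2&\le\rho\big(\tfrac12+O(q)\big),\\
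\zeta_1&\le\tfrac12\Big(1-\frac{\tau\rho}{1+\rho}\Big)+O(q), & \zeta_2&\le\frac{1+\rho}2+O(q).
\end{aligned}\tag{4}
$$

Finite-horizon responses are continuous in $\lambda$, so the resulting upper bounds also cover $\lambda=0$.

The deviations start at zero and obey

$$u^{i+}=(1-k)u^i-(m^i-\bar m)+\text{centered gradient noise}.$$

Their squared response norm, multiplied by $p$, is $p/(k(2-k))=\tau/2+O(q)$.

Let $\mathcal W=p\Sigma W$, $\mathcal E=q\Sigma\|\Delta\|^2$ and $\mathcal B_N=B^2+T\gamma^2\sigma^2/N$. Evenness gives $\Sigma\operatorname{av}_i\|m^i\|^2\le\mathcal W$ and $\Sigma\|m_2\|^2\le\mathcal E$. Along each eigenvector, independence puts exactly a fraction $1/N$ of the uplink variance into $\bar m$, and the rest into the deviations. Hence, for $0<\theta\le2N$,

$$\mathcal W+\theta\mathcal E\le A_1\mathcal W+A_2\theta\mathcal E+O(N\mathcal B_N), \tag{5}$$

where the following maxima run over the eigenvalues:

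$$A_1=\max\Big[\Big(1-\frac1N\Big)\frac\tau2+\frac{\xi_1+\theta\zeta_1}N\Big]+O(q),\qquad A_2=\max\Big[\frac{\xi_2}\theta+\zeta_2\Big].$$

The last estimate of Lemma A.1 similarly gives

$$\gamma\Sigma f(\bar x)=O(\mathcal B_N+\mathcal W/N+\mathcal E). \tag{6}$$

**Part (a).** Here $\rho<1$, so all implied constants are absolute. Take $\theta=2N\rho$. By (4), the bracket in $A_1$ is at most $O(q)$ plus an affine function of $\tau\in[0,1]$. Its values at the endpoints are

$$\frac1{2N}+\rho=1-\eta\qquad\text{and}\qquad\frac12+\frac\rho{1+\rho}\le1-\frac\eta4 .$$

Also $A_2\le\frac1{4N}+\frac{1+\rho}2+O(q)=1-\frac\eta2+O(q)$. For $q\le c\eta$, both $A_1$ and $A_2$ are at most $1-\eta/8$. Then (5) gives $\mathcal W/N+2\rho\mathcal E=O(\mathcal B_N/\eta)$.

This bounds $\mathcal E$ when $\rho\ge1/2$. When $\rho<1/2$, use instead $\mathcal E\le\mathcal W/N+\frac78\mathcal E+O(\mathcal B_N)$, which follows from (4). Now apply (6).

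**Part (b), small steps.** If $\lambda\le c_1q$, then $1-\tau=O(c_1)$. Lemma A.1 gives $\xi_2=O(c_1)$ and $\zeta_2=\frac12+O(c_1)$. With $\theta=N/2$ we obtain $A_1\le\frac34+O(c_1)$ and $A_2\le\frac12+O(c_1)$. For small $c_1$, (5) and (6) prove the bound.

**Part (b), divergence.** There is one active coordinate, and $\lambda=\gamma L$. The noise variances are exactly $p(1-p)\mathbb E(\delta^i)^2$ and $q(1-q)\mathbb E\Delta^2$. Thus $\mathbf v_t=(p\mathbb EW_t,\ q\mathbb E\Delta_t^2)^\top$ satisfies

$$\mathbf v_t=\mathbf a_t+\sum_{l\le t}K_{t-l}\mathbf v_l ,$$

with nonnegative summable vectors $\mathbf a_t$ and matrices $K_t$. The total kernel is

$$K=\sum_tK_t=\begin{pmatrix}(1-p)\Big[\frac{(1-1/N)p}{k(2-k)}+\frac{\xi_1}N\Big]&(1-q)\xi_2\\[4pt](1-p)\frac{\zeta_1}N&(1-q)\zeta_2\end{pmatrix}.$$

If $C_1q\le\lambda\le1$, then $q,\tau=O(1/C_1)$. By Lemma A.1, $K$ is within $O(1/C_1)$ of

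$$K_\infty=\begin{pmatrix}\frac1{2N}&\frac\rho2\\[2pt]\frac1{2N}&\frac{1+\rho}2\end{pmatrix},\qquad\det(I-K_\infty)=\frac\eta2<0 .$$

So for large $C_1$, the matrix $K$ is positive and has spectral radius above 1. The same holds for $K(r)=\sum_tr^tK_t$ for some $r<1$.

Suppose $\mathbf v(r)=\sum_tr^t\mathbf v_t$ were finite. It is nonzero because $\delta_1^i=-\lambda x_0$, and it satisfies $\mathbf v(r)\ge K(r)\mathbf v(r)$. Pairing with a positive left Perron vector of $K(r)$ gives a contradiction. Hence $\limsup\|\mathbf v_t\|^{1/t}\ge1/r$.

Finally, the fresh noise alone gives

$$\mathbb E\bar x_{t+1}^2\ge(1-q)^2\mathbb Em_{1,t}^2+\mathbb Em_{2,t}^2,\qquad \mathbb Eb_{t+1}^2\ge q^2\mathbb Em_{1,t}^2+\mathbb Em_{2,t}^2 .$$

Both right sides dominate a positive multiple of $\|\mathbf v_t\|$. ∎

The renewal equation holds whenever $p+q<1$. If $K$ has spectral radius below 1, it shows that $\sum_t\mathbf v_t<\infty$, and stability of (3) then gives $\mathbb E\bar x_t^2\to0$. This is the criterion used in Section 4.

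### A.2. Proof of Theorem 3.5

Implied constants depend only on $\chi$, and $\varepsilon$ is chosen small at the end. Note that $p\le\varepsilon$. Put

$$\mathcal B=B^2+T\gamma^2\sigma^2,\quad\mathcal W=p\Sigma W,\quad\mathcal U=p\Sigma U,\quad\mathcal F=\gamma\Sigma\operatorname{av}_if(x^i).$$

Let $\hat x^i=x^i-\gamma\nabla f(x^i)$, with average $\hat x$. Convexity and smoothness give, for every $r$,

$$\|\hat x^i-r\|^2\le\|x^i-r\|^2-2\gamma\,[f(\hat x^i)-f(r)]. \tag{7}$$

Since $\|\nabla f\|^2\le2Lf$, smoothness also gives $\sqrt{f(x^i)}\le\sqrt{f(\hat x^i)}+\gamma L\sqrt{f(x^i)}$. Therefore

$$f(x^i)\le4f(\hat x^i),\qquad\gamma^2\|\nabla f(x^i)\|^2\le\gamma f(x^i).$$

We apply (7) to moving averages of the trajectory at two time scales. These averages exist only in the proof, so we may start them at the minimizer. That choice removes the compression ratio from the bound.

**Step 1: the buffer.** Definition 2.1 gives $\mathbb E\|e^+\|^2\le\mathbb E[\|\Delta\|^2-\pi(\Delta)]$. By (2),

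$$\mathbb E_t\|\Delta\|^2\le\|e\|^2+2p\langle\bar\delta,\mathbb E_t\Delta\rangle+\varepsilon pW\le\|e\|^2+\tfrac q2\mathbb E_t\|\Delta\|^2+3\varepsilon pW .$$

Summing yields $\mathbb E\|e_T\|^2+\frac12\Sigma\pi(\Delta)\le3\varepsilon\mathcal W$. Put $j=D-\bar c=e-e^+$. Using Definition 2.1 and (2) again,

$$\mathbb E\|e_T\|^2+q\Sigma\|e^+\|^2+\Sigma\|j\|^2+q^{-1}\Sigma\|\mathbb E_tj\|^2=O(\varepsilon\mathcal W). \tag{8}$$

Write $x^{i+}=\hat x^i+\psi^i$, where $\psi^i=j-(c^i-\bar c)-\gamma(g^i-\nabla f(x^i))$. Then $\mathbb E_t\psi^i=\mathbb E_tj-pu^i$. Since $c^i-\bar c$ averages to zero,

$$\Sigma\operatorname{av}_i\|\psi^i\|^2\le(1+O(\varepsilon))\mathcal W+\mathcal B,\qquad q^{-1}\Sigma\operatorname{av}_i\|\mathbb E_t\psi^i\|^2=O(\varepsilon\mathcal W).$$

**Step 2: fast averages.** Let $r_0^i=0$ and $r^{i+}=(1-q)r^i+q\hat x^i$. By convexity,

$$q\sum_{t<T}[f(\hat x_t^i)-f(r_t^i)]\ge f(r_T^i)-f(0)\ge0 .$$

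So (7) gives $\Sigma\|\hat x^i-r^i\|^2\le\Sigma\|x^i-r^i\|^2$. From $x^{i+}-r^{i+}=(1-q)(\hat x^i-r^i)+\psi^i$,

$$\mathbb E_t\|x^{i+}-r^{i+}\|^2\le(1-q)\|\hat x^i-r^i\|^2+q^{-1}\|\mathbb E_t\psi^i\|^2+\mathbb E_t\|\psi^i\|^2 .$$

Summing and averaging gives

$$q\Sigma\|\hat x-\bar r\|^2+\mathbb E\|\bar x_T-\bar r_T\|^2=O(\mathcal B+\mathcal W).$$

**Step 3: the buffer's cross term.** For $a\in\{0,p\}$, let $y_0=0$ and $y^+=(1-a)y+a\hat x$. Put

$$\mathcal Y=a\Sigma\|\hat x-y\|^2,\qquad\mathcal T=\mathbb E\operatorname{av}_i\|x_T^i-y_T\|^2 .$$

Split $\hat x-y=(\hat x-\bar r)+(\bar r-y)$ and sum the second piece by parts:

$$\Sigma\langle\hat x-y,j\rangle=\Sigma\langle\hat x-\bar r,\mathbb E_tj\rangle+\Sigma\langle q(\hat x-\bar r)-a(\hat x-y),e^+\rangle-\mathbb E\langle\bar r_T-y_T,e_T\rangle .$$

By Cauchy–Schwarz, (8) and Step 2, this is $O(\sqrt\varepsilon)(\mathcal B+\mathcal W+\mathcal Y+\mathcal T)$.

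**Step 4: the slow average.** Expanding the square,

$$
\begin{aligned}
\mathbb E_t\operatorname{av}_i\|x^{i+}-y^+\|^2={}&\operatorname{av}_i\|\hat x^i-y\|^2-a(2-a)\|\hat x-y\|^2+2(1-a)\langle\hat x-y,\mathbb E_tj\rangle\\
&-2pU+2p\gamma\operatorname{av}_i\langle\nabla f(x^i),u^i\rangle+\mathbb E_t\operatorname{av}_i\|\psi^i\|^2 .
\end{aligned}
$$

The gradient inner products sum to at most $\sqrt p\,(\mathcal F+\mathcal U)$. With (7) and Steps 1 and 3, we obtain

$$\mathcal T+2\gamma\Sigma[\operatorname{av}_if(\hat x^i)-f(y)]+2\mathcal Y+2\mathcal U\le\mathcal W+O(\mathcal B)+O(\sqrt\varepsilon)(\mathcal W+\mathcal Y+\mathcal T+\mathcal F). \tag{9}$$

For $a=0$, the second term on the left is at least $\mathcal F/2$. Hence $\mathcal F=O(\mathcal B+\mathcal W)$. For $a=p$, that term is nonnegative by the convexity argument of Step 2. Hence

$$\mathcal Y+\mathcal U\le\big(\tfrac12+O(\sqrt\varepsilon)\big)\mathcal W+O(\mathcal B).$$

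**Step 5: closing the loop.** Keep $a=p$, and put $v=w-y$ and $\ell=\gamma\bar\nabla+e$. Then

$$\bar\delta=(\hat x-y)+\ell-v,\qquad v^+=(1-p)v+p\ell+(\bar c-p\bar\delta).$$

By (8) and the bound on $\mathcal F$, we have $p\Sigma\|\ell\|^2=O(\varepsilon)(\mathcal B+\mathcal W)$. The recursion and (2) give $p\Sigma\|v\|^2\le B^2+p\Sigma\|\ell\|^2+\varepsilon\mathcal W$. Therefore

$$\mathcal W\le\mathcal U+\tfrac32\mathcal Y+3p\Sigma\|\ell-v\|^2\le\big(\tfrac34+O(\sqrt\varepsilon)\big)\mathcal W+O(\mathcal B).$$

For small $\varepsilon$ this gives $\mathcal W=O(\mathcal B)$, and so $\mathcal F=O(\mathcal B)$. Since $f(\bar x)\le\operatorname{av}_if(x^i)$, the theorem follows when $\gamma L\ge p$.

When $\gamma L<p$, apply Lemma A.2 to $z=\bar x+e$, which satisfies $z^+=z-\gamma\bar g$. Its last sum is $\Sigma(U+\|e\|^2)=O(\mathcal B/p)$, which gives the stated bound. ∎

### A.3. Proof of Theorem 3.6

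Put $Q=\Sigma\operatorname{av}_i\|c^i\|^2$ and $Z=\Sigma\|Me\|^2=s\Sigma\|e\|^2$. Since $\bar c$ lies in the range of $M$, (1) gives

$$\mathbb E\|e^+\|^2\le\mathbb E\big[\|e\|^2-\|Me\|^2+(1-\kappa)\|Me+\bar c\|^2\big].$$

Summing and using Minkowski's inequality, $\sqrt Z\le(1-\kappa/2)(\sqrt Z+\sqrt Q)$. Thus $\sqrt Z\le(2/\kappa-1)\sqrt Q$. Expanding (1) on the uplink gives

$$2\Sigma\operatorname{av}_i\langle c^i,\delta^i\rangle\ge6Q/\kappa+h\Sigma W .$$

Consider $V=\operatorname{av}_i\|x^i\|^2+\|w\|^2$, with $V_0=2B^2$. Because $x^i-w=\delta^i-e$,

$$
\begin{aligned}
\mathbb E_tV^+-V\le{}&\operatorname{av}_i\big[-2\gamma\langle\nabla f_i(x^i),x^i\rangle+2\gamma^2\|\nabla f_i(x^i)\|^2\big]+\gamma^2\sigma^2\\
&+\mathbb E_t\big[-2\operatorname{av}_i\langle c^i,\delta^i\rangle+2\langle\bar c,Me\rangle+3\operatorname{av}_i\|c^i\|^2\big].
\end{aligned}
$$

Let $G=\operatorname{av}_i\|x^i-w\|^2$, so that $U\le G\le2(W+\|e\|^2)$. Using $Q\ge\kappa^2Z/4$, the second line sums to at most

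$$-h\Sigma W-Q/\kappa\le-h\Sigma(W+\|e\|^2)\le-\tfrac h2\Sigma G .$$

For the first line, convexity and smoothness give

$$\langle\nabla f_i(x),x\rangle\ge f_i(x)-f_i(0)+\tfrac1{2L}\|\nabla f_i(x)-\nabla f_i(0)\|^2 .$$

As $\gamma\le1/(4L)$, the first line is at most $-2\gamma\operatorname{av}_if_i(x^i)+\gamma^2(\sigma^2+4\varsigma^2)$. Convexity at $\bar x$ and Assumption 3.3 give $\operatorname{av}_if_i(x^i)\ge f(\bar x)-\varsigma\sqrt G$. Also $2\gamma\varsigma\sqrt G\le hG/4+4\gamma^2\varsigma^2/h$. Summing,

$$2\gamma\Sigma f(\bar x)+\tfrac h4\Sigma G\le2B^2+T\gamma^2\big(\sigma^2+5\varsigma^2/h\big).$$

This proves the theorem when $\gamma L\ge h$. Otherwise apply Lemma A.2 to $z=(\bar x+w)/2$. It satisfies $z^+=z-\frac\gamma2\bar g$ and $\operatorname{av}_i\|x^i-z\|^2\le G$, and the last display bounds $\Sigma G$. ∎

### A.4. Technical Lemmas

**Lemma A.1.** *Let $0<\lambda\le1$ and $p+q<1$. Then (3) is stable. Drive it by independent white noises of variances $n_0,n_1,n_2$, and put $n=n_0+n_1+n_2$,*

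$$\tau=\frac pk,\qquad J=1-\tau+\tau^2+\frac\tau\rho,\qquad S^\circ=\frac{\tau^2}Jn_0+\Big(1-\frac\tau J\Big)n_1+\frac{1-\tau}J\rho n_2 .$$

*For sufficiently small $q$, the stationary solution satisfies*

$$
\begin{aligned}
2p\,\mathbb E\delta^2&=(1-\tau)S^\circ+\tau(n_0+n_1)+O(q)(n_0+n_1+\rho n_2),\\
2q\,\mathbb E\Delta^2&=S^\circ+n_2+O(qn),\\
\lambda\,\mathbb E(\delta+b)^2&=O(n).
\end{aligned}
$$

*The implied constants and the required smallness of $q$ depend only on $\max\{1,\rho\}$.*

*Proof.* **Stability.** Let $\beta=q+k-qk$. The characteristic polynomial is

$$P(z)=(z-1)(z-1+q)(z-1+k)+\lambda pqz=z^3+a_2z^2+a_1z+a_0 .$$

By Jury's criterion, its roots lie in the open unit disc if $P(1)>0$, $P(-1)<0$ and $|a_1-a_0a_2|<1-a_0^2$. The first two conditions are immediate. For the third,

$$a_1-a_0a_2=\beta(2-q-k)+\lambda pq>0,\qquad1-a_0^2-(a_1-a_0a_2)=q(\beta k-\lambda p)>0,$$

since $\beta\ge p$ and $k>\lambda$.

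**Exact moment equations.** Put

$$\xi=p\mathbb E\delta^2,\qquad S=q(2-q)\mathbb E\Delta^2-n_2,\qquad R=q^2\mathbb E\Delta^2+n_2=\frac{qS+2n_2}{2-q}.$$

Recall that $w^+=w+p\delta+m_1=b+\Delta$. Stationarity of $\mathbb Ew^2$, $\mathbb Ee^2$ and $\mathbb Eb^2$ gives

$$2p\mathbb E[w\delta]=-p\xi-n_1,\qquad2p\mathbb E[e\delta]=S-p\xi-n_1,\qquad2q\mathbb E[b\Delta]=-R .$$

In particular $2p\mathbb E[b\delta]=-S$. Stationarity of $\mathbb E[\delta e]$, $\mathbb E[\delta w]$ and $\mathbb E\delta^2$ gives

$$
\begin{aligned}
\beta\,\mathbb E[\delta e]&=(1-\beta)\xi-(1-q)\big(\lambda\mathbb E[b\Delta]+n_1\big),\\
k\,\mathbb E[\delta w]&=(1-k)\xi-\lambda\mathbb Eb^2-\lambda\mathbb E[b\Delta]-n_1,\\
k(2-k)\mathbb E\delta^2&=\lambda^2\mathbb Eb^2-2\lambda(1-k)\mathbb E[b\delta]+n_0+n_1 .
\end{aligned}
$$

Substituting the cross moments and eliminating $\mathbb Eb^2$ yields

$$\beta S=(2-\beta)p\xi+(1-q)\lambda\rho R+\big(\beta-2p(1-q)\big)n_1, \tag{10}$$

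$$(2-k)\Big(k-\frac{\lambda p}2\Big)\xi=\lambda(1-k)S+\frac\lambda2(\lambda\rho R+kn_1)+p\big(n_0+(1-\lambda)n_1\big). \tag{11}$$

**Uniform approximation.** Let $\mu=\xi+|S|+n_0+n_1+\rho n_2$. We have $\rho R=\rho n_2+O(q\mu)$ and $\beta=(q+k)(1+O(q))$. Dividing (10) by $\beta$ gives

$$S=\frac{2p\xi+\lambda\rho n_2+(q+k-2p)n_1}{q+k}+O(q\mu).$$

Equation (10) also gives $\lambda\rho R+kn_1=kS+O(q\mu)$. Insert this in (11) and divide by $k(2-k)/2$:

$$2\xi=(1-\tau)S+\tau(n_0+n_1)+O(q\mu).$$

Now eliminate $\xi$. Since $q/k=\tau/\rho$ and $J\ge\frac34(1+\tau/\rho)$, we get $S=S^\circ+O(q\mu)$. For small $q$ these relations imply $\mu=O(n_0+n_1+\rho n_2)$. The first two estimates follow.

**The model.** Put $x=\delta+b$, so that

$$x^+=(1-\lambda)x+(q\Delta-p\delta)+m_0-m_1+m_2 .$$

Unrolling gives $\lambda\mathbb Ex^2\le2\lambda^{-1}\mathbb E(q\Delta-p\delta)^2+2n$. This is $O(n)$ when $\lambda\ge q$.

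When $\lambda<q$, use $z=x+e$, which obeys $z^+=(1-\lambda)z+\lambda e+m_0$. Convexity of the square gives $\mathbb Ez^2\le\mathbb Ee^2+n_0/\lambda$. Hence $\lambda\mathbb Ex^2\le4q\mathbb Ee^2+2n_0$. This is $O(n)$, because $\mathbb Ee^2\le\mathbb E\Delta^2+n_2$. ∎

The next lemma is the standard virtual-iterate argument, as in Stich & Karimireddy (2020).

**Lemma A.2.** *If $z_0=x_0$ and $z^+=z-\gamma'\bar g$ with $\gamma'\le1/(8L)$, then*

$$\Sigma f(\bar x)\le\frac{B^2}{\gamma'}+\frac{T\gamma'\sigma^2}N+8L\,\Sigma\operatorname{av}_i\|x^i-z\|^2 .$$

*Proof.* Convexity, smoothness and Young's inequality give

$$\langle\bar\nabla,\bar x\rangle\ge f(\bar x)-\tfrac L2U,\qquad\|\bar\nabla\|^2\le2L^2U+4Lf(\bar x),$$

$$2|\langle\bar\nabla,z-\bar x\rangle|\le\tfrac1{8L}\|\bar\nabla\|^2+8L\|z-\bar x\|^2 .$$

Insert these in $\mathbb E_t\|z^+\|^2\le\|z\|^2-2\gamma'\langle\bar\nabla,z\rangle+\gamma'^2\|\bar\nabla\|^2+\gamma'^2\sigma^2/N$ to obtain

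$$\mathbb E_t\|z^+\|^2\le\|z\|^2-\gamma'f(\bar x)+8\gamma'L\big(U+\|z-\bar x\|^2\big)+\gamma'^2\sigma^2/N .$$

Sum over $t$, noting that $U+\|z-\bar x\|^2=\operatorname{av}_i\|x^i-z\|^2$. ∎

### A.5. Proof of Lemma 3.7

Let $P_l\le s$ be the probability that coordinate $l$ survives both selections. Then $\pi(v)=\sum_lP_lv_l^2/(1+\nu)$. The largest entries carry at least a fraction $\alpha$ of the sampled energy, so $\pi(v)\ge s\alpha\|v\|^2/(1+\nu)$.

The quantizer multiplies the second moment by at most $1+\nu$. After rescaling, this gives $\mathbb E\|\mathcal C[v]\|^2\le\pi(v)$. Finally,

$$\|\mathbb E\mathcal C[v]\|^2=\frac{\sum_lP_l^2v_l^2}{(1+\nu)^2}\le\frac s{1+\nu}\,\pi(v),$$

which is the skew condition with $\chi=1/\alpha$. ∎
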